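\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\St}{\mathcal S}

\title{How short can multiple biased simulations be?\\
An isoperimetric threshold for identifying free energies on a grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transition-based estimators combine biased simulations by giving each one its own unknown reversible transition matrix. They are consistent when the simulations become long, but they are also applied to large numbers of short simulations. We ask how far consistency can be extended to this regime by any estimator. The states form a finite subset of $\Z^d$, the moves form a symmetric set $E$, and each simulation takes $n$ steps from a state at least $n$ steps inside the boundary. The answer depends on an isoperimetric constant $\Phi$ of $E$. If $2n+2\le e^{\Phi/21}$, no free energy difference can be estimated consistently over this model, even with biases chosen adaptively from a compact set. If $n\ge e^{4\Phi}$ and the kinetic parameters are drawn from a density, the differences between the initial state and its neighbors are identified. The critical length is thus $\exp(\Theta(\sqrt{d\log d}))$ for nearest-neighbor moves, and $d^{\Theta(d)}$ when all coordinates can move at once by a bounded amount. The ambiguity across an edge at the initial state is exponentially small in $n$ if its transition probabilities are bounded below. Without such a bound, we show that it can be arbitrarily large for each fixed $n$ in sufficiently high dimension.
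\end{abstract}

\section{Introduction}

Free energies of metastable systems are commonly computed from simulations with modified potentials, as in umbrella sampling \cite{TV} and metadynamics \cite{LP}. The bias must then be removed from the data. Histogram methods do this under the assumption that every simulation has equilibrated, which is hard to ensure when there are many order parameters.

Wu and No\'e \cite{WN} proposed to use transitions instead. In their model every simulation has an unknown reversible transition matrix, and these matrices are linked only through the unbiased free energy. They proved consistency and asymptotic normality for a fixed number of simulations of growing length. Their experiments also explore the opposite regime, down to $200$ metadynamics segments of $10$ steps each, and they put the method forward for high-dimensional discretizations. This raises the question of how long each simulation must be, in a given dimension, before more simulations can take the place of longer ones.

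Later transition-based methods \cite{dTRAM,TRAM} can use many short trajectories, by pooling those which share a transition matrix. Leskel\"a and Dreveton \cite{LD} allow a different matrix for each path and bound the error of the pooled histogram. At fixed length, their bound has a term due to nonstationary starts that does not vanish as paths are added. Mixtures of a limited number of chains can be recovered from very short paths under rank conditions \cite{GKV}, whereas here the number of chains grows with the data. Ours is thus an incidental parameter problem in the sense of Neyman and Scott \cite{NS}. The closest work we know is in econometrics. Browning and Carro \cite{BC} study two-state chains with unrestricted heterogeneity. Bonhomme \cite{Bo} obtains moment conditions from linear relations among outcome probabilities, and Dobronyi et al.\ \cite{DGKR} connect dynamic logit models to truncated moment problems. We know of no earlier bound showing how the length needed for identification grows with the dimension of a grid.

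This paper determines that length up to a constant factor in its logarithm, for every finite symmetric set of moves on $\Z^d$ and initial states away from the boundary. The lower bound applies to all estimators. The matching upper bound assumes that the true kinetic parameters have a density. For nearest-neighbor moves a state has only $2d$ neighbors, yet the critical length is $\exp(\Theta(\sqrt{d\log d}))$. So in this model no consistency theorem can hold at a length polynomial in $d$, even for the difference between the initial state and an adjacent one.

The main step is to prove that path probabilities satisfy no linear relations except the obvious equalities. Passing from linear independence to non-identification is a standard perturbation argument; see Chamberlain \cite{Ch}. We also use the online matching argument of Feldman, Friedman and Pippenger \cite{FFP} and a sumset inequality of Petridis \cite{Pe}. The general idea that expansion forces algebraic relations to have high degree is familiar from proof complexity \cite{AR}.

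We first describe the model, then state the two bounds and examine the size of the ambiguity. Finally we evaluate the threshold for two kinds of moves. The longer proofs are in the appendices.

\paragraph{Nomenclature.}
For subsets of $\Z^d$, $X\pm Y=\{x\pm y:x\in X,\ y\in Y\}$, and $nX$ is the sum of $n$ copies of $X$. Points of $\Z^d$ are ordered lexicographically. For a multi-index $k$ we write $z^k=\prod_i z_i^{k_i}$ and $|k|=\sum_i k_i$. Logarithms are natural unless a base is shown, and densities refer to Lebesgue measure.

\section{Background}\label{sec:background}

We use the Markovian model of \cite[Section 3.1]{WN}, restricted to local moves on a grid.

\paragraph{States and moves.}
Let $E=-E$ be a nonempty finite subset of $\Z^d\setminus\{0\}$. Put $E_0=E\cup\{0\}$, and let $E_+$ be the set of positive elements of $E$. The state set $\St\subset\Z^d$ is finite, and $\{i,j\}\subset\St$ is an \emph{edge} if $j-i\in E$. All simulations have $n\ge1$ steps. A state $x$ is \emph{interior} if $x+nE_0\subset\St$.

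\paragraph{Detailed balance.}
Let $V\in\R^{\St}$ be the unknown free energy in thermal units, $U$ a known bias, and $W=V+U$. The transition matrices with moves in $E_0$ that are reversible with respect to $e^{-W}$ are those of the form
\begin{equation}\label{eq:T}
T_{ij}=s_{ij}\,e^{(W_i-W_j)/2}\quad\text{on edges},\qquad T_{ii}=1-\sum_{j\ne i}T_{ij},
\end{equation}
with all other entries zero. We call $s_{ij}=s_{ji}\ge0$ the \emph{prefactors}. They are \emph{admissible} for $W$ if all holding probabilities $T_{ii}$ are nonnegative. A probability law of $s$ is admissible if it is concentrated on admissible prefactors.

\paragraph{Multiple simulations.}
For $k=1,2,\ldots$ the data are generated as follows.
\begin{description}
\item[Step 1.] Choose a bias $U^k$ and an interior initial state $x^k$, possibly at random and in view of the earlier trajectories.
\item[Step 2.] Run $n$ steps from $x^k$ using \eqref{eq:T}, with $W=V+U^k$ and unobserved prefactors $s^k$.
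\end{description}
The $s^k$ may be fixed unknowns, as in \cite{WN}. They may also be drawn afresh for each simulation from an unknown law, which can depend on $(x^k,U^k)$. We write $P_x(W,\nu)$ for the law of one trajectory from $x$ when the prefactors have law $\nu$.

\begin{remark}\label{rem:model}
It matters that the model does not tie the prefactors of different simulations together. If two adjacent initial states $x,j$ were known to share the same bias and the same law $\nu$ of positive prefactors, the ratio of the probabilities of the first steps $x\to j$ and $j\to x$ would be $e^{W_x-W_j}$.
\end{remark}

\paragraph{Path probabilities.}
The \emph{type} of a path from $x$ is the pair $(H,k)$, where $H_e$ counts the crossings of the edge $e$ in either direction and $k_i$ counts the steps $i\to i$. The final state $y$ is determined by the parities of the vertex degrees in $H$. By \eqref{eq:T}, the path has probability
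\begin{equation}\label{eq:path}
e^{(W_x-W_y)/2}\,s^H\prod_i T_{ii}^{k_i}.
\end{equation}
For fixed $W$ this is a polynomial in $s$, and it depends only on the type.

\paragraph{Isoperimetric constant.}
Define
\begin{equation}\label{eq:Phi}
\Phi=\Phi(E)=\min_X\left(\log|X|+\frac{|X+E_0|}{|X|}\right),
\end{equation}
where $X$ ranges over nonempty finite subsets of $\Z^d$. The minimum exists because the expression takes finitely many values below any bound. For a minimizer $X$ with $\kappa=|X+E_0|/|X|\ge1$, we have $|X+E_0|=\kappa|X|\le e^{\kappa-1}|X|$. Hence
\begin{equation}\label{eq:sizes}
|X|\le e^{\Phi-1},\qquad 3\le|E_0|\le e^{\Phi-1}.
\end{equation}
It is enough to measure growth in the positive directions.

\begin{lemma}\label{lem:half}
Every nonempty finite $X\subset\Z^d$ satisfies $\Phi\le2\log|X|+2|X+E_+|/|X|+1$.
\end{lemma}

\begin{proof}
Let $Y$ minimize $\kappa=|Y+E_+|/|Y|$ among the nonempty subsets of $X$. By \cite[Proposition 2.1]{Pe}, such a minimizer satisfies $|Y+E_++C|\le\kappa|Y+C|$ for every finite $C$. With $C=-Y$ and $A=Y-Y$, this gives $|A+E_+|\le\kappa|A|$. Since $A=-A$, also $|A-E_+|\le\kappa|A|$. Now insert $A$ in \eqref{eq:Phi} and use $|A|\le|X|^2$.
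\end{proof}

\section{Identification from multiple short simulations}

\subsection{Lower bound}

We first explain where information about $W$ can come from. By \eqref{eq:path}, closed paths measure moments of the holding probabilities and of those monomials in $s$ that have even degree at every vertex. The first step measures $e^{(W_x-W_j)/2}\Ex[s_{xj}]$, so we would like to know $\Ex[s_{xj}]$. Even monomials do not change under $s_{ij}\mapsto\sigma_i\sigma_js_{ij}$ with $\sigma_i=\pm1$. Algebraically, the signs must therefore be recovered from the holding probabilities. A set $X$ supplies $|X|$ holding probabilities, which involve $|X+E_0|$ signs. This suggests that each state of $X$ must be visited a number of times exponential in $|X+E_0|/|X|$, and \eqref{eq:Phi} optimizes the total. The theorems below make this heuristic precise.

\begin{theorem}\label{thm:independence}
Suppose that $2n+2\le e^{\Phi/21}$. For every $W$ and every interior $x$, the polynomials \eqref{eq:path}, one for each type of path of length $n$ from $x$, are linearly independent.
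\end{theorem}

\begin{proof}
See Appendix \ref{app:independence}.
\end{proof}

It follows that any small change of the free energy can be hidden exactly by a small change of the law of the prefactors.

\begin{theorem}\label{thm:lower}
Suppose that $2n+2\le e^{\Phi/21}$. Fix $V$ and a compact set $\mathcal U$ of biases. Let $\nu$ be a law of prefactors with a density, such that the holding probabilities for $V+U$ are bounded away from zero, uniformly over $U\in\mathcal U$ and $s\in\operatorname{supp}\nu$. For each $\epsilon\in(0,1)$ there is an $\eta>0$ with the following properties.
\begin{enumerate}
\item If $\|V'-V\|_\infty\le\eta$, $x$ is interior and $U\in\mathcal U$, there is a law $\nu'_{x,U}$, admissible for $V'+U$, such that
\[
\left|\frac{d\nu'_{x,U}}{d\nu}-1\right|\le\epsilon
\qquad\text{and}\qquad
P_x(V'+U,\nu'_{x,U})=P_x(V+U,\nu).
\]
\item For every rule in Step 1 with biases in $\mathcal U$, the systems $(V,\nu)$ and $(V',\nu')$ give the same law to the entire infinite sequence of observations.
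\item For fixed sequences of interior initial states and of biases in $\mathcal U$, and any $i\ne j$, no estimator of the free energy difference between $i$ and $j$ is consistent for all free energies within $\eta$ of $V$ and all deterministic sequences $s^k\in\operatorname{supp}\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

The free energy $V$ is arbitrary here, and $\nu$ may be concentrated in an arbitrarily small ball. The obstruction therefore does not depend on the presence of energy barriers.

\subsection{Upper bound}

The exponent in the lower bound cannot be improved by more than a constant factor.

\begin{theorem}\label{thm:upper}
Suppose that $n\ge e^{4\Phi}$ and that $x$ is interior. Let $\nu$ be admissible for $W$ and have a density. Let $\nu'$ be any law admissible for $W'$. If $P_x(W,\nu)=P_x(W',\nu')$, then $W'_j-W'_x=W_j-W_x$ for all $j\in x+E$.
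\end{theorem}

\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\begin{corollary}
Let $n$, $x$ and $\nu$ be as in Theorem \ref{thm:upper}, with $W=V+U$ and $V$ in a known compact set. For $j\in x+E$, the difference $V_j-V_x$ has a strongly consistent estimator from independent trajectories with law $P_x(W,\nu)$. The estimator does not use $\nu$.
\end{corollary}

\begin{proof}
The pairs $(V',\nu')$, with $V'$ in the given set and $\nu'$ admissible for $V'+U$, form a compact set when laws carry the weak topology. The finite vector $P_x(V'+U,\nu')$ is continuous on it. Minimize its Euclidean distance to the empirical law of the trajectories, and report the least value of $V'_j-V'_x$ among the minimizers. Almost surely, every limit point of minimizers produces the true trajectory law. Theorem \ref{thm:upper} applies to each such point.
\end{proof}

Doing this for each state of a connected set of interior states recovers the profile on that set, up to a constant. Let $n_*(E)$ be the least length for which the implication in Theorem \ref{thm:upper} holds for all state sets, interior states, energies and laws as described there. Theorems \ref{thm:lower} and \ref{thm:upper} give
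\begin{equation}\label{eq:threshold}
\tfrac12e^{\Phi/21}-1<n_*(E)\le\lceil e^{4\Phi}\rceil .
\end{equation}

\subsection{Error analysis}

The threshold concerns exact identification. The error that persists below it can be very small.

\begin{remark}\label{rem:small}
Suppose that $P_x(W,\nu)=P_x(W',\nu')$ and that $s_{xj}\ge\delta>0$ under both laws. Then the two values of $W_j-W_x$ differ by at most $2\delta^{-1}(1-\delta^2)^{n/2}$.

Indeed, $s_{xj}=\sqrt{T_{xj}T_{jx}}\le1$, and paths alternating between $x$ and $j$ determine $\Ex[s_{xj}^{2m}]$ for $2m\le n$. On $[0,1]$ we have $t=1-\sum_{m\ge1}a_m(1-t^2)^m$, with $a_m>0$ and $\sum a_m=1$. Truncating at $m\le n/2$ shows that the two values of $\Ex[s_{xj}]$ differ by at most $(1-\delta^2)^{n/2}$. Both are at least $\delta$, and $e^{(W_x-W_j)/2}\Ex[s_{xj}]$ is the same in the two systems.
\end{remark}

There is, however, no bound in terms of $n$ alone. In high dimension, a flat landscape can produce exactly the same data as a landscape with a deep well.

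\begin{theorem}\label{thm:large}
Fix $n\ge1$ and $R\in\R$. The following holds for nearest-neighbor moves in every sufficiently large dimension $d$. Let $0\in\St$ and $V\equiv0$, and let $V'$ equal $R$ at the origin and $0$ elsewhere. For every interior $x$ there are laws $\nu_x,\nu'_x$ of positive prefactors, admissible for $V$ and $V'$ respectively, such that $P_x(V,\nu_x)=P_x(V',\nu'_x)$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:large}.
\end{proof}

Consider any estimate of the difference between the origin and another state, based on any number of such simulations with $U=0$. In one of these two systems, it errs by at least $|R|/2$ with probability at least $1/2$.

\section{Examples}

The simulations in \cite{WN} move at most two sites along a line. In higher dimension one may update a single coordinate at a time, or all coordinates together. These choices have very different thresholds.

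\begin{theorem}\label{thm:examples}
The following hold for all sufficiently large $d$.
\begin{enumerate}
\item For the nearest-neighbor moves $E=\{\pm e_1,\ldots,\pm e_d\}$,
\[
\tfrac14\sqrt{d\log d}\le\Phi\le5\sqrt{d\log d},
\qquad\text{and so}\qquad
n_*(E)=\exp\bigl(\Theta(\sqrt{d\log d})\bigr).
\]
\item For $E_0=\{-\rho,\ldots,\rho\}^d$ with a fixed integer $\rho\ge1$,
\[
\tfrac12d\log d\le\Phi\le d\log d+e^{2\rho},
\qquad\text{and so}\qquad
n_*(E)=d^{\Theta(d)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:examples}.
\end{proof}

In both cases the critical length grows faster than any power of the number of neighbors.

\section{Conclusions}

When each biased simulation has its own reversible transition matrix, adding simulations can replace lengthening them only beyond a critical length. For interior initial states on a grid, and prefactors with a density, \eqref{eq:threshold} determines this length up to polynomial transformations. It is superpolynomial in the dimension already for nearest-neighbor moves. Consistency at shorter lengths requires further information, such as the link between simulations in Remark \ref{rem:model}.

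The constants have not been optimized, and the lower bound says nothing about the one-dimensional experiments of \cite{WN}. We have not treated grids so narrow that a single simulation is affected by the boundary. Nor do we know whether the density in Theorem \ref{thm:upper} can be replaced by positivity of the prefactors.

\appendix

\section{Proof of Theorem \ref{thm:independence}}\label{app:independence}

Put $q=\lceil\log_2(n+2)\rceil$ and $b=3q$. We turn a linear relation into a polynomial identity that holds for all choices of signs. We then remove the holding variables from this identity one at a time, fixing $b$ signs for each.

\paragraph{Part (1): Reduction to an identity with signs.}
Let $v_i=e^{-W_i/2}$, and use the variables $c_{ij}=s_{ij}v_iv_j$. For $\sigma\in\{\pm1\}^{\St}$ set
\begin{equation}\label{eq:lambda}
\lambda_i=\sum_jc_{ij},\qquad \lambda_i^\sigma=\sigma_i\sum_jc_{ij}\sigma_j,
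\end{equation}
where the sums are over the neighbors of $i$. Then $T_{ii}=1-\lambda_i/v_i^2$.

Let $\mathcal L$ be the span of the polynomials in the theorem. By summing over continuations, we see that $\mathcal L$ contains the probabilities of all shorter paths from $x$. For a type $(H,k)$ of length $n$ with final state $y$, let $k^\circ$ be $k$ with its entry at $y$ set to zero. Every $(H,k')$ with $k'\le k^\circ$ is the type of a path of length at most $n$. Hence $c^H\lambda^{k^\circ}\in\mathcal L$. Different types give different pairs $(H,k^\circ)$, since $k_y=n-|H|-|k^\circ|$. By comparing dimensions, it suffices to show that the polynomials $c^H\lambda^{k^\circ}$ are independent.

Suppose they satisfy a nontrivial relation. The substitution $c_{ij}\mapsto\sigma_i\sigma_jc_{ij}$ multiplies $c^H$ by $\sigma_x\sigma_y$ and changes $\lambda$ to $\lambda^\sigma$. Grouping the terms by $y$, we obtain
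\begin{equation}\label{eq:relation}
\sum_y\sigma_yF_y(c,\lambda^\sigma)=0
\end{equation}
identically in $c$, for every $\sigma$. Here the $F_y(c,\ell)$ are polynomials of degree at most $n$ in independent variables $c_e$ and $\ell_i$, and they are not all zero. The polynomial $F_y$ does not contain $\ell_y$. If $\ell_i$ occurs, then $i$ is within $n-1$ steps of $x$, so $i+E\subset\St$.

\paragraph{Part (2): Independence at one state.}
Let $z=(z_1,\ldots,z_b)$ be indeterminates. We claim that the functions
\begin{equation}\label{eq:star}
1,\qquad \tau_j(\tau\cdot z)^m\quad(1\le j\le b,\ 0\le m\le n)
\end{equation}
of $\tau\in\{\pm1\}^b$ are linearly independent over $\R(z)$. Minors of the matrix of their values are polynomials in $z$, so it suffices to prove independence for one real $z$. Take three copies of each of $1,2,\ldots,2^{q-1}$, with $z_1=1$.

Let $a_r$ be the number of positive signs in the triple of weight $2^r$. Then $\tau\cdot z=\sum_r(2a_r-3)2^r$. The vectors $a\in\{1,2\}^q$ give $2^q\ge n+2$ distinct values $t$ of this sum.

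For each such $t$, the sign vectors with $\tau\cdot z=t$ affinely span the hyperplane $\{u\in\R^b:u\cdot z=t\}$. Indeed, permuting the signs within triples gives differences that span the $2q$-dimensional space of vectors with sum zero on each triple. For $r<q-1$ we may also change $(a_r,a_{r+1})$ by $(2,-1)$ if $a_r=1$, or by $(-2,1)$ if $a_r=2$. This preserves $t$ and gives $q-1$ further independent differences, for a total of $b-1$.

Now suppose that $f_0+\sum_j\tau_jf_j(\tau\cdot z)=0$ for all $\tau$, where $f_0$ is a constant and $\deg f_j\le n$. For each of the above values $t$, the affine function $u\mapsto f_0+\sum_ju_jf_j(t)$ is a multiple of $u\cdot z-t$. Thus $f_j(t)=z_jf_1(t)$ and $f_0+tf_1(t)=0$. These equations have degree at most $n+1$ and hold at $n+2$ points, so they hold identically. Hence $f_0=0$ and all $f_j=0$.

\paragraph{Part (3): Choosing disjoint sets of neighbors.}
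We have
\begin{equation}\label{eq:expansion}
|X+E_+|\ge2b|X|\qquad\text{whenever }|X|\le2n.
\end{equation}
Otherwise, Lemma \ref{lem:half} and $q\le\log_2(2n+2)$ would give
\[
\Phi<2\log(2n)+12\log_2(2n+2)+1<21\log(2n+2),
\]
contrary to the hypothesis.

Suppose that at most $n$ distinct points $i$ are presented one after another. We claim that each can be assigned, on arrival, a set of $b$ points of $i+E_+$, so that these sets are disjoint. The argument is that of \cite{FFP}.

Assign one point at a time. Let $D$ be the set of points assigned so far, and for $i\in\Z^d$ let $w(i)$ be $b$ minus the number assigned to $i$. We maintain
\[
\Delta(X):=|(X+E_+)\setminus D|-\sum_{i\in X}w(i)\ge0\qquad\text{for all }|X|\le2n.
\]
This holds initially by \eqref{eq:expansion}. Call $X$ \emph{tight} if $|X|\le2n$ and $\Delta(X)=0$. Before each assignment $|D|<bn$, and $\Delta(X)\ge b|X|-|D|$ for $|X|\le2n$. So tight sets have fewer than $n$ elements. Since $\Delta$ is submodular, the union of two tight sets is tight.

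Suppose that $i$ needs another point. There is a largest tight set $X_*$ not containing $i$, possibly empty. Since $\Delta(X_*\cup\{i\})\ge0$ and $w(i)\ge1$, some $j\in i+E_+$ lies outside $D\cup(X_*+E_+)$. Assign $j$ to $i$. If $i\in X$, then $\Delta(X)$ is unchanged. If $i\notin X$, it falls by at most one, and it does not fall when $X$ is tight. This proves the claim.

\paragraph{Part (4): Elimination.}
We construct points $i_1>i_2>\cdots$, sets $J_r\subset i_r+E_+$ assigned as in Part (3), and signs $\tau_j$ for $j\in J_r$. At stage $t$, call a state \emph{free} if it lies outside $J_1\cup\cdots\cup J_t$. Call $\sigma$ \emph{allowed} if $\sigma_j=\tau_j\sigma_{i_r}$ for all $j\in J_r$ and $r\le t$. Each constrained sign is tied to exactly one smaller state. Hence the signs of the free states can be prescribed arbitrarily.

At stage $t$ we shall have polynomials $F_y$, indexed by the free states, with these properties:
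\begin{enumerate}
\item[(a)] They are not all zero and have degree at most $n-t$.
\item[(b)] $F_y$ does not contain $\ell_y$. Every $\ell_i$ that occurs satisfies $i+E\subset\St$ and, if $t\ge1$, $i<i_t$.
\item[(c)] The identity \eqref{eq:relation}, summed over free $y$, holds for all allowed $\sigma$.
\end{enumerate}
Part (1) gives stage $0$. If no variable $\ell_i$ occurs at some stage, then (c) forces all $F_y$ to vanish, contradicting (a).

Otherwise $t<n$. Let $i=i_{t+1}$ be the largest state whose variable $\ell_i$ occurs. It is free, because all elements of earlier sets $J_r$ exceed it. Obtain $J=J_{t+1}$ from Part (3). Its elements are free states. Put $z=(c_{ij})_{j\in J}$. Let $m\ge1$ be the largest total degree of any $F_y$ in the variables $(\ell_i,z)$, and let $G_y$ be the part of $F_y$ of degree $m$ in these variables.

For $i'<i$, the form $\lambda^\sigma_{i'}$ does not contain $z$, because the edges $\{i,j\}$ with $j\in J$ do not meet $i'$. Fix $\tau\in\{\pm1\}^J$, restrict to allowed signs with $\sigma_j=\tau_j\sigma_i$ on $J$, and take the part of \eqref{eq:relation} of degree $m$ in $z$. This gives an identity of the same form, summed over the free states outside $J$, with the polynomials
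\[
G^\tau_i=G_i+\sum_{j\in J}\tau_j\,G_j\big|_{\ell_i=\tau\cdot z},
\qquad
G^\tau_y=G_y\big|_{\ell_i=\tau\cdot z}\quad(y\notin J\cup\{i\}).
\]

For some $\tau$ these polynomials are not all zero. Suppose instead that they vanish for every $\tau$. Since $G_i$ does not contain $\ell_i$, the independence of \eqref{eq:star}, applied coefficientwise in the other variables, gives $G_i=0$ and $G_j=0$ for $j\in J$. The functions $1,\tau\cdot z,\ldots,(\tau\cdot z)^n$ are also independent, as one sees on multiplying them by one $\tau_j$. So all other $G_y$ vanish too, contrary to the choice of $m$.

Fix such a $\tau$ and a monomial in $z$ that occurs in some $G^\tau_y$. This monomial has degree $m$. Define the new $F_y$ to be its coefficient in $G^\tau_y$. Properties (a) and (b) hold at stage $t+1$. So does (c), because the remaining forms $\lambda^\sigma_{i'}$ do not contain $z$. By (a), no $\ell_i$ remains after at most $n$ stages, which gives the contradiction. \qed

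\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Fix $x$. Let $\psi^W(s)$ be the vector of probabilities of the types of length $n$. Its entries sum to one and are positive multiples of the polynomials \eqref{eq:path}. Since $\nu$ has a density and compact support, Theorem \ref{thm:independence} shows that
\[
\Gamma(W)=\int\psi^W(\psi^W)^{\mathsf T}\,d\nu
\]
is positive definite. It is continuous in $W$. For $W=V+U$ and $W'=V'+U$, define
\begin{equation}\label{eq:reweight}
d\nu'=(1+a\cdot\psi^{W'})\,d\nu,
\qquad
a=\Gamma(W')^{-1}\int(\psi^W-\psi^{W'})\,d\nu .
\end{equation}
Then $\int\psi^{W'}d\nu'=\int\psi^Wd\nu$. Summing the entries shows that $\nu'$ has mass one.

As $V'\to V$, we have $a\to0$, uniformly over $U\in\mathcal U$ and the finitely many $x$. For small $\eta$, therefore, $|a\cdot\psi^{W'}|\le\epsilon$ on $\operatorname{supp}\nu$. All of $\operatorname{supp}\nu$ is then also admissible for $W'$, by the assumption on the holding probabilities. Paths of the same type are equally likely in either system, so the first conclusion follows.

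In the two systems, each trajectory has the same conditional law given its initial state, its bias and the earlier observations. Induction gives the second conclusion.

For the third, let $V'$ be $V$ increased by $\eta$ at state $i$. An estimator that is consistent for every deterministic sequence in $\operatorname{supp}\nu$ remains consistent when the sequence is random, by dominated convergence. It would thus converge in probability to both $V_i-V_j$ and $V_i-V_j+\eta$ under the same law. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We express $s_{xj}$ as a ratio of two polynomials of controlled degree whose moments can be read from closed paths. Let $X$ minimize \eqref{eq:Phi}, and put $\kappa=|X+E_0|/|X|$.

\paragraph{Part (1): A balanced spanning tree.}
We construct a nonempty $A\subset X$ and a spanning tree on $\bar A=A+E_0$, with edges given by moves in $E$. Every tree edge will be \emph{owned} by one of its endpoints in $A$, and each $i\in A$ will own $o_i\le\kappa+2$ edges.

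By minimality, $|Y+E_0|\ge\kappa|Y|$ for all $Y\subset X$. Given $Z\subset X+E_0$, let $Y$ consist of those $i\in X$ for which $i+E_0$ misses $Z$. Then
\[
|Z|\le|X+E_0|-|Y+E_0|\le\kappa|X\setminus Y|.
\]
Hall's theorem now gives a map $\varphi:X+E_0\to X$ such that $u\in\varphi(u)+E_0$ and each point has at most $\lceil\kappa\rceil$ preimages.

Draw an arc from $i\in X$ to $\varphi(u)$ for every $u\in i+E_0$. Let $A$ be a strongly connected component with no outgoing arcs, so that $\varphi(\bar A)\subset A$. For each $u\in\bar A$, let $\varphi(u)$ own the edge $\{\varphi(u),u\}$. Choose a root in $A$. For every other $i\in A$, choose the first arc $i\to\varphi(u)$ of a shortest directed path to the root, where $u\in i+E_0$, and let $i$ also own $\{i,u\}$. Discard loops and duplicate edges. The remaining edges connect $\bar A$, and any spanning tree among them has the required properties.

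Translate the construction so that $x\in A$. Let $D$ be the set of all pairs $\{i,u\}$ with $i\in A$ and $u\in i+E$. Put
\[
N=|D|,\qquad L=\sum_{i\in A}(2^{o_i}-1),\qquad m=2N(N+L+1),\qquad g=m+N+L.
\]
By \eqref{eq:sizes}, $e^\Phi>8$ and $N\le e^{2\Phi}/7$. Also $L\le|X|2^{\kappa+2}\le4e^\Phi\le e^{2\Phi}/2$. Hence
$g+1=(2N+1)(N+L+1)\le e^{4\Phi}/5$, and
\begin{equation}\label{eq:budget}
4(g+1)+2N+1\le e^{4\Phi}\le n.
\end{equation}
In particular $\bar A\subset\St$, since every point of $\bar A$ is within $N$ steps of $x$.

\paragraph{Part (2): A rational expression for one prefactor.}
Use the variables $(c_e)_{e\in D}$ and the forms \eqref{eq:lambda} for $i\in A$. Call a monomial $c^H$ \emph{even} if every vertex has even degree in $H$. A polynomial is even if all its monomials are. We claim that the $2^{|\bar A|-1}$ products
\begin{equation}\label{eq:basis}
\prod_{i\in A}\lambda_i^{k_i},\qquad 0\le k_i<2^{o_i},
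\end{equation}
are linearly independent over the ring of even polynomials.

A relation with even coefficients stays valid when $\lambda$ is replaced by $\lambda^\sigma$. It therefore suffices to find one real $c$ for which the products $(\lambda^\sigma)^k$ are independent functions of $\sigma$. Take $c=0$ off the tree and distinct powers of two on it. The signs $\sigma_i\sigma_u$ of the tree edges $\{i,u\}$ can be chosen independently.

Direct each tree edge away from its owner. An oriented tree has no directed cycle, so we can order $A$ in such a way that every edge within $A$ points forward. Varying the signs of the edges owned by $i$ gives $2^{o_i}$ values of $\lambda^\sigma_i$ and leaves the forms of all earlier states fixed. Thus, if a combination of the products vanishes for all $\sigma$, each of its coefficients as a polynomial in the last form vanishes for all $\sigma$. Backward induction proves the claim.

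Let $\mathcal R_t$ be the space of polynomials in $(c_e)_{e\in D}$ of degree at most $t$. Let $\mathcal P\subset\mathcal R_g$ be spanned by the products $c^H\lambda^k$ with $c^H$ even, $k$ supported on $A$, and $|H|+|k|\le g$. Let $\beta$ be the number of even monomials of degree at most $m+N$. The products \eqref{eq:basis} have degree at most $L$, so $\dim\mathcal P\ge2^{|\bar A|-1}\beta$.

The vertices of odd degree in a monomial form one of the $2^{|\bar A|-1}$ subsets of $\bar A$ of even size. For each such subset, multiplication by a fixed product of distinct tree edges makes all the corresponding monomials even. This raises the degree by at most $N$. Hence $\dim\mathcal R_m\le2^{|\bar A|-1}\beta\le\dim\mathcal P$. On the other hand,
\[
\frac{\dim\mathcal R_{g+1}}{\dim\mathcal R_m}
=\prod_{r=1}^N\left(1+\frac{N+L+1}{m+r}\right)
\le\left(1+\frac1{2N}\right)^N<2 .
\]
Fix $j\in x+E$. The subspaces $\mathcal P$ and $c_{xj}\mathcal P$ of $\mathcal R_{g+1}$ must then have a nonzero common element.

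Recall that $c_{iu}=s_{iu}v_iv_u$ and $\lambda_i=v_i^2(1-T_{ii})$. We have therefore found polynomials $p(s,h)$ and $q(s,h)$ of degree at most $g$ in $(s_e)_{e\in D}$ and $(h_i)_{i\in A}$, both even in $s$, with the following property. When $h_i$ is replaced by the holding probability $T_{ii}$ for $W$,
\begin{equation}\label{eq:pq}
q=s_{xj}\,p,\qquad\text{and $p$ is a nonzero polynomial in $s$.}
\end{equation}

\paragraph{Part (3): Comparing the two systems.}
Keep the coefficients of $p$ and $q$ fixed. Write $\Ex$ and $\Ex'$ for expectations under $\nu$ and $\nu'$, where $h$ denotes the holding probabilities of the respective system. Put
\[
\omega=\prod_{e\in D}s_e^2,\qquad
\theta=\frac{e^{(W'_x-W'_j)/2}}{e^{(W_x-W_j)/2}}.
\]
Let $f$ be a polynomial in the same variables as $p$, even in $s$ and of degree at most $4(g+1)$. Every monomial of $\omega f$ describes a connected multigraph that contains $x$ and has even degrees, with the factors $h_i$ as loops. It has an Euler circuit from $x$. By \eqref{eq:path}, the monomial is the probability of this closed path in either system. By \eqref{eq:budget}, the path followed by the step $x\to j$ has length at most $n$. Equality of the trajectory laws thus gives
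\begin{equation}\label{eq:moments}
\Ex'[\omega f]=\Ex[\omega f],\qquad
\theta\,\Ex'[\omega s_{xj}f]=\Ex[\omega s_{xj}f].
\end{equation}

Take $f=(s_{xj}^2p^2-q^2)^2$. By \eqref{eq:pq} and \eqref{eq:moments}, we have $|q|=s_{xj}|p|$ almost surely under $\nu'$ on the event $\omega>0$. On this event $pq\le s_{xj}p^2$ and $s_{xj}pq\le q^2$. Applying \eqref{eq:moments} to $p^2$, $pq$ and $q^2$, we get
\begin{gather*}
\theta\,\Ex'[\omega s_{xj}p^2]=\Ex[\omega s_{xj}p^2]=\Ex[\omega pq]=\Ex'[\omega pq]\le\Ex'[\omega s_{xj}p^2],\\
\Ex'[\omega q^2]=\Ex[\omega q^2]=\Ex[\omega s_{xj}pq]=\theta\,\Ex'[\omega s_{xj}pq]\le\theta\,\Ex'[\omega q^2].
\end{gather*}
Since $\nu$ has a density, \eqref{eq:pq} shows that $\Ex[\omega s_{xj}p^2]$ and $\Ex[\omega q^2]$ are positive. The first line gives $\theta\le1$, and the second gives $\theta\ge1$. \qed

\section{Proof of Theorem \ref{thm:large}}\label{app:large}

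We match the two laws in the limit $d\to\infty$ and then remove the remaining discrepancy by reweighting.

\paragraph{Part (1): Symmetry.}
The trajectory law involves only the edges that meet the ball $\{i:\|i-x\|_1\le n-1\}$. All other edges will have positive prefactors small enough to preserve admissibility. If $\|x\|_1>n$, the origin plays no role, and the same small prefactors serve for both systems. Otherwise, after permuting coordinates, $x$ is supported on the first $n$ coordinates. There are finitely many such $x$, independently of $d$, so it suffices to treat one.

By \eqref{eq:sizes}, we can fix $d_0\ge2n$ such that Theorem \ref{thm:independence} applies in $\Z^{d_0}$. Regard $\Z^{d_0}$ as a subset of $\Z^d$ for $d>d_0$. Signed permutations of the coordinates $n+1,\ldots,d$ preserve $x$, $V$ and $V'$. Put two paths in the same \emph{class} if their types are related by such a permutation. A path uses at most $n$ coordinates, so the classes are the same for all $d\ge d_0$. Averaging the law of the prefactors over these permutations preserves the probability of each class and makes its paths equally likely. It therefore suffices to match the class probabilities.

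\paragraph{Part (2): A limit model.}
Let $B=\{i\in\Z^{d_0}:\|i-x\|_1\le n-1\}$. A parameter $\zeta=(s,h)$ consists of prefactors on the edges of $\Z^{d_0}$ that meet $B$, and of holding probabilities $h_i$ for $i\in B$. Restrict $\zeta$ to a cube $\Omega$ with sides $(0,\epsilon)$. Choose $\epsilon$ so that these transitions have total probability at most $1/2$ from each state, under both $V$ and $V'$.

For either energy, extend $\zeta$ to a reversible matrix in dimension $d$ as follows. From $i\in B$, divide the remaining probability equally among the $2(d-d_0)$ neighbors outside $\Z^{d_0}$. Give the prefactor $(1-d^{-1/2})/(2d)$ to every edge that meets the $d$-dimensional ball and has not yet been assigned a prefactor. Both endpoints of such an edge lie outside $\Z^{d_0}$.

A state outside $\Z^{d_0}$ has at most one neighbor in $B$, and moves there with probability $O(1/d)$. The prefactors are therefore admissible for large $d$. States of the ball outside $\Z^{d_0}$ have holding probability $O(d^{-1/2})$. Hence, once a path leaves $\Z^{d_0}$, with probability $1-o(1)$ each remaining step uses a new coordinate beyond $d_0$. In that case its class is determined by its initial segment in $\Z^{d_0}$.

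It follows that the vector $\Psi_d^W(\zeta)$ of class probabilities converges uniformly on $\Omega$ to a limit $\Psi^W(\zeta)$, for $W\in\{V,V'\}$. The probability of following a given segment and then leaving $\Z^{d_0}$ is the probability of that segment minus those of its one-step extensions within $\Z^{d_0}$. So the entries of $\Psi^W$ are linear combinations, with coefficients independent of $W$, of the probabilities
\begin{equation}\label{eq:core}
e^{(W_x-W_y)/2}s^Hh^k
\end{equation}
of paths in $\Z^{d_0}$ of length at most $n$.

These entries are linearly independent polynomials in $\zeta$. To see this, substitute for $h$ the affine functions of $s$ that make the probability of leaving $\Z^{d_0}$ zero. The entries become the class probabilities in dimension $d_0$, which are independent by Theorem \ref{thm:independence}.

\paragraph{Part (3): Matching moments.}
Let $m$ be the degree of the origin in $H$. Replacing $V$ by $V'$ multiplies \eqref{eq:core} by a factor $\alpha_m$. This factor is $1$ for even $m$. For odd $m$ it is $e^{R/2}$ if $x=0$, and $e^{-R/2}$ otherwise.

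We use a classical fact about the truncated Stieltjes moment problem \cite{Sc}. If the matrices $(t_{i+j})_{0\le i,j\le n}$ and $(t_{i+j+1})_{0\le i,j\le n}$ are positive definite, then $t_0,\ldots,t_{2n+1}$ are the moments of a finitely supported positive measure on $(0,\infty)$. For large $Q$ this applies both to $t_m=\alpha_mQ^{m^2}$ and to $t_m=Q^{m^2}$. Indeed, in every leading principal minor, the diagonal term has a strictly higher power of $Q$ than all other terms, by the rearrangement inequality. Hence there are bounded positive random variables $\xi,\xi'$ with
\[
\Ex[\xi^m]=\alpha_m\Ex[(\xi')^m],\qquad 0\le m\le n.
\]

Draw $\zeta$ uniformly from a sufficiently small cube with sides $(0,\epsilon')$. Multiply all its prefactors at the origin by one independent factor, distributed as $\xi$ or as $\xi'$. This gives laws $\mu$ and $\mu'$ on $\Omega$, both with densities. By \eqref{eq:core},
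\[
\int\Psi^V\,d\mu=\int\Psi^{V'}\,d\mu'.
\]
As $d\to\infty$, the Gram matrix $\Gamma_d$ of $\Psi_d^{V'}$ under $\mu'$ tends to a positive definite matrix. Therefore
\[
a_d=\Gamma_d^{-1}\left(\int\Psi_d^V\,d\mu-\int\Psi_d^{V'}\,d\mu'\right)\longrightarrow0 .
\]
As in \eqref{eq:reweight}, for large $d$ the measure $(1+a_d\cdot\Psi_d^{V'})\mu'$ is a probability law. Its class probabilities under $V'$ are exactly those of $\mu$ under $V$. Part (1) completes the proof. \qed

\section{Proof of Theorem \ref{thm:examples}}\label{app:examples}

By \eqref{eq:threshold}, it suffices to prove the bounds on $\Phi$.

\paragraph{Part (1): Nearest-neighbor moves.}
Here $E_+=\{e_1,\ldots,e_d\}$. For $X=rE_+$ we have $|X|=\binom{d+r-1}{r}\le d^r$ and $|X+E_+|/|X|=(d+r)/(r+1)$. Lemma \ref{lem:half}, with $r=\lceil\sqrt{d/\log d}\rceil$, gives
\[
\Phi\le2r\log d+2d/r+3=(4+o(1))\sqrt{d\log d}.
\]

For the lower bound we use a shadow estimate of Kruskal--Katona type. Let $X',Y'\subset\Z^d$ be finite and not both empty. Suppose that each $x\in X'$ has at least $p$ points of $Y'$ in $x+E_+$, and that each $y\in Y'$ has at least $q$ points of $X'$ in $y-E_+$. Then
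\begin{equation}\label{eq:shadow}
|X'|+|Y'|\ge\binom{p+q}{q}.
\end{equation}
This is trivial if $p=0$ or $q=0$. Otherwise some coordinate is nonconstant on $X'\cup Y'$. The slice where it is largest satisfies the hypothesis with $(p,q-1)$. The slice where it is smallest satisfies it with $(p-1,q)$. These slices are disjoint, so \eqref{eq:shadow} follows by induction.

Let $X$ minimize \eqref{eq:Phi}, with ratio $\kappa$. We may assume $\kappa\le\sqrt{d\log d}$. Form the bipartite graph on disjoint copies of $X$ and $X+E_+$ that joins $x$ to each $x+e_r$. It has $d|X|$ edges. Repeatedly delete left vertices of degree less than $d/2$ and right vertices of degree less than $d/(2\kappa)$. Fewer than $d|X|$ edges are deleted, so a nonempty graph remains. Apply \eqref{eq:shadow} with $p=\lceil d/2\rceil$ and $q=\lceil\frac12\sqrt{d/\log d}\rceil$. For large $d$ this gives
\[
e^\Phi\ge(1+\kappa)|X|\ge(p/q)^q\ge d^{q/2}\ge\exp\left(\tfrac14\sqrt{d\log d}\right).
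\]

\paragraph{Part (2): Simultaneous moves.}
A cube of side $d$ gives $\Phi\le d\log d+(1+2\rho/d)^d\le d\log d+e^{2\rho}$. Conversely, the Brunn--Minkowski inequality for $X+[0,1]^d$ and $[0,1]^d$ gives
\[
|X+E_0|\ge|X+\{0,1\}^d|\ge\bigl(|X|^{1/d}+1\bigr)^d .
\]
If $|X|\le d^{d/2}$, the ratio in \eqref{eq:Phi} is at least $(1+d^{-1/2})^d\ge2^{\sqrt d}$. Hence $\Phi\ge\min\{\frac12d\log d,\,2^{\sqrt d}\}$, which equals $\frac12d\log d$ for large $d$. \qed

\end{document}
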